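\documentclass[draftcls,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eqtri}{\triangleq}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bx}{\bm{x}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Int}{\mathbb{N}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\funcabs}[1]{\lVert#1\rVert}
\newcommand{\bd}{\bar{d}}

\title{Universal Coding of Ergodic Sources for Multiple Decoders over Separable Families of Unknown Side-Information Channels}
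\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lossy coding of a finite-alphabet stationary ergodic source for several decoders is studied when no terminal knows the source or the side-information channel. The channel belongs to a given $\bd$-separable family of stationary continuous channels, and each decoder's target has a known memoryless law given the source and that decoder's side information. One sequence of codes attains a given rate-distortion point on the whole family, within any prescribed positive tolerance, whenever every finite subfamily can be served with the source known and the decoders told the channel. For memoryless or indecomposable finite-state channels and positive rates, no tolerance is needed and the condition is also necessary. Separability cannot be omitted, and finite subfamilies cannot be replaced by single channels. A strong converse is proved for ergodic sources and a known memoryless channel.
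\end{abstract}

\section{Introduction}
Kuzuoka, Kimura, and Uyematsu \cite{KKU} studied a system in which one encoder describes a source $X$ to $J$ decoders by a common message of rate $R$. Decoder $j$ holds side information $Y_j$ and has to estimate a target $Z_j$ with distortion at most $\Delta_j$. The Wyner-Ziv problem \cite{WZ}, the Heegard-Berger problem \cite{HB}, and complementary delivery are instances. The main theorem of \cite{KKU} gives, for each $\delta>0$, one sequence of codes that comes within $\delta$ of $(R,\Delta_1,\dots,\Delta_J)$ on every stationary ergodic source for which this point is achievable. The channel producing the side information must be \emph{known} and \emph{memoryless}.

In this paper the side-information channel is an unknown member of a family $\cW$, it may have memory, and the required distortions may depend on it arbitrarily. The law of $Z_j$ given $(X,Y_j)$ is still known, as it is in the instances above. Since the message does not depend on the channel, it must serve any finitely many members of $\cW$ at once, even if the source is known and the decoders are told the channel. We prove that this necessary condition is sufficient, up to any $\delta>0$, for every $\bd$-separable family of stationary continuous channels (Theorem \ref{thm:main}). At positive rates we obtain $\delta=0$ for every family of memoryless or indecomposable finite-state channels, with no bound on the number of states. For a known memoryless channel we add a strong converse (Theorem \ref{thm:strong}). Finally, we show that the channels cannot be tested one at a time, and that Theorem \ref{thm:main} is false without separability (Theorem \ref{thm:sharp}). As in \cite{KKU}, the conditions are operational rather than single-letter, and the encoder uses exhaustive search.

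The universal Wyner-Ziv codes of \cite{MZ,JVW} also assume a known memoryless channel. The closest work on unknown channels is by Watanabe and Kuzuoka \cite{WK}. For one decoder, a known i.i.d.\ source, and classes of possibly nonstationary channels defined by a distortion constraint, they give rate bounds that meet in special cases. Their lower bounds include Heegard-Berger rates of finitely many channels. They also ask whether two opposite Z-channels can be served together at their common Wyner-Ziv rate; Theorem \ref{thm:sharp}(a) shows that they cannot. The strong converse for one decoder and an i.i.d.\ source is due to Oohama \cite{Oohama}; see also \cite{TW}.

Quantizing $\cW$ does not by itself prove Theorem \ref{thm:main}. A code for a finite net may be so long that the output distributions of neighboring channels are nearly singular. We therefore make any code insensitive to changes in the side information, with a Lipschitz constant that is independent of its length and of the size of the net. The decoder tries modified versions of its side information and judges the results on a few disclosed source symbols. Zhou \cite{Zhou} uses this device, with a Hamming ball of candidates, to raise the success probability in a second-order analysis of memoryless Wyner-Ziv coding with known statistics. Lemma \ref{lem:sample} is a penalized form of it, in the manner of structural risk minimization \cite{Vapnik}. The outer step, in which the encoder selects a block code and sends its index, follows \cite{Ziv,MZ,KKU}.

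\section{Main Result}
We begin with notation. All alphabets are finite, $\log$ has base 2, and $\exp$ and $\ln$ are natural. The binary entropy function is $H_b$, and $h$ is the Hamming distance divided by the length. Let $\cJ\eqtri\{1,\dots,J\}$ and $\cY\eqtri\prod_{j\in\cJ}\cY_j$. A \emph{source} $\bX$ is a stationary ergodic process on $\cX$, indexed by $\mathbb Z$. We write $X^n=(X_1,\dots,X_n)$ and denote the left shift by $T$.

A \emph{channel} is a shift-invariant kernel $W(\cdot|\bx)$ from $\cX^{\mathbb Z}$ to $\cY^{\mathbb Z}$ that is \emph{continuous}: each probability $W_n(y^n|\bx)\eqtri\Pr\{Y^n=y^n|\bx\}$ is continuous in $\bx$ for the product topology. It need not be ergodic. Decoder $j$ observes the $j$-th component $\bY_j$ of the output. We use the metric
\[
 \bd(W,W')\eqtri\sup_{n}\sup_{\bx}\min\Exp[h(Y^n,Y'^n)],
\]
where the minimum is over couplings of $W_n(\cdot|\bx)$ and $W'_n(\cdot|\bx)$. This is a version, uniform in $n$, of the channel distance of Neuhoff and Shields \cite{NS}.

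A family of channels is \emph{$\sigma$-totally bounded} if it is a countable union of totally bounded sets. Such a family is separable, and so is its closure. Every countable family is $\sigma$-totally bounded. By Lemma \ref{lem:fsc} in the appendix, so is the family of all indecomposable finite-state channels, and the memoryless channels form a totally bounded family.

Given $(\bX,\bY_j)$, the targets $Z_{j,i}\in\cZ_j$ are independent, with known laws $V_j(\cdot|X_i,Y_{j,i})$.\footnote{No terminal observes $Z_j$, so $V_j$ cannot be learned. The model of \cite{KKU} has this form, because $W(y_j,z_j|x)=W(y_j|x)V_j(z_j|x,y_j)$.} The distortion measures $d^{(j)}\colon\tilde\cZ_j\times\cZ_j\to[0,1]$ are normalized without loss of generality.

\begin{definition}
An \emph{$n$-length code} $C=(\phi,\psi^{(1)},\dots,\psi^{(J)})$ consists of an encoder $\phi\colon\cX^n\to\{1,\dots,\funcabs{\phi}\}$ and decoders $\psi^{(j)}\colon\{1,\dots,\funcabs{\phi}\}\times\cY_j^n\to\tilde\cZ_j^n$. Its \emph{rate} is $(1/n)\log\funcabs{\phi}$. With $\tilde Z_j^n=\psi^{(j)}(\phi(X^n),Y_j^n)$, its random and expected distortions are
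\[
 d_j(C)\eqtri\frac1n\sum_{i=1}^nd^{(j)}(\tilde Z_{j,i},Z_{j,i}),\qquad
 D_j(C;\bX,W)\eqtri\Exp[d_j(C)].
\]
\end{definition}
\medskip

Let $\cW$ be a nonempty family of channels, let $R\ge0$, and let $\Delta=(\Delta_1,\dots,\Delta_J)$ consist of arbitrary functions $\Delta_j\colon\cW\to[0,1]$.

\begin{definition}
The pair $(R,\Delta)$ is \emph{achievable for $\bX$ over} a finite set $\cF\subseteq\cW$ if, for every $\epsilon>0$ and all large $n$, there are $n$-length codes $C_W$ ($W\in\cF$) that share one encoder of rate at most $R+\epsilon$ and satisfy
\[
 D_j(C_W;\bX,W)\le\Delta_j(W)+\epsilon,\qquad j\in\cJ,\ W\in\cF.
\]
It is \emph{finitely achievable for $\bX$} if this holds for every finite $\cF\subseteq\cW$.
\end{definition}
\medskip

These codes may be designed for $\bX$ and $\cF$, and their decoders know $W$. For memoryless channels, achievability over $\cF$ is achievability in the sense of \cite{KKU} for a system with $J\abs{\cF}$ decoders.

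\begin{theorem}\label{thm:main}
Let $\cW$, $(R,\Delta)$, and $\delta$ be given, and assume one of the following:
\begin{itemize}
\item[(A)] $\cW$ is separable and $\delta>0$;
\item[(B)] $\cW$ is $\sigma$-totally bounded, $R>0$, and $\delta=0$.
\end{itemize}
Then there are $n$-length codes $\bar C_n$ ($n\in\Int$) of rate at most $R+\delta$ such that, for every source $\bX$ for which $(R,\Delta)$ is finitely achievable,
\begin{equation}
 \limsup_{n\to\infty}D_j(\bar C_n;\bX,W)\le\Delta_j(W)+\delta,\qquad j\in\cJ,\ W\in\cW.\label{eq:main}
\end{equation}
The codes can be chosen so that the following also hold.
\begin{enumerate}
\item For these sources and every memoryless $W\in\cW$, $\limsup_nd_j(\bar C_n)\le\Delta_j(W)+\delta$ almost surely.
\item If $\cW$ is totally bounded, then \eqref{eq:main} is uniform in $W$.
\item If $\cW$ is totally bounded and $\delta>0$, it suffices to assume achievability over one finite set $\cF$, which depends only on $(\cW,\Delta,\delta)$. For memoryless families and $\delta\le1$, $\abs{\cF}=O(\delta^{-J-4\abs{\cX}\abs{\cY}})$, with a constant depending only on $J$ and the alphabets.
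\end{enumerate}
\end{theorem}
\medskip

If any codes of rate at most $R$ satisfy \eqref{eq:main} with $\delta=0$, then $(R,\Delta)$ is finitely achievable for $\bX$ by definition. In case (B), therefore, $\{\bar C_n\}$ serves exactly those sources that can be served at all. The theorem of \cite{KKU} follows from case (A), with $\cW$ a single memoryless channel and $\delta/2$ in place of $\delta$. In that setting, the remaining sources defeat every code with probability tending to one.

\begin{theorem}\label{thm:strong}
Let $W$ be memoryless, and suppose that $(R,\Delta)$ is not achievable for the source $\bX$ over $\{W\}$. Then there is $\epsilon>0$ such that all $n$-length codes $C_n$ of rate at most $R+\epsilon$ satisfy
\[
 \lim_{n\to\infty}\Pr\{d_j(C_n)\le\Delta_j(W)+\epsilon\text{ for all }j\in\cJ\}=0.
\]
\end{theorem}
\medskip

The last theorem concerns the hypotheses of Theorem \ref{thm:main}. Part (a) shows that inequality (23) in the arXiv version of \cite{WK} is strict in the stated range.

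\begin{theorem}\label{thm:sharp}
Let $J=1$, and let $\bX$ consist of independent uniform bits.
\begin{itemize}
\item[(a)] Let the target be $X$, with Hamming distortion, and let $0<p<1$ and $0<D<p/2$. Let $W_1$ be the memoryless channel that keeps every 1 and flips a 0 with probability $p$, and let $W_2$ be its mirror image. If $R_{\rm WZ}(D)$ is their common Wyner-Ziv rate, then $(R_{\rm WZ}(D),D)$ is achievable over $\{W_1\}$ and over $\{W_2\}$, but not over $\{W_1,W_2\}$.
\item[(b)] There are a family $\cW$, a target, a distortion measure, and $\delta>0$ with the following properties. Every $W\in\cW$ makes $(\bX,\bY)$ ergodic, and $(R,\Delta)=(1/2,0)$ is finitely achievable, but no sequence of codes of rate at most $1/2+\delta$ satisfies \eqref{eq:main}.
\end{itemize}
\end{theorem}
\medskip

The next three sections prove these theorems. We use the bounded differences inequality \cite{McD}: if $g$ is a function of $n$ independent variables and changing one of them changes $g$ by at most $b$, then
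\begin{equation}
 \Pr\{g-\Exp[g]\ge t\}\le\exp\bigl(-2t^2/(nb^2)\bigr),\qquad t\ge0.\label{eq:mcd}
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Put $\rho_j(x,y,\tilde z)\eqtri\sum_zV_j(z|x,y)d^{(j)}(\tilde z,z)$. For an $n$-length code $C$ and $\lambda>0$, define
\begin{align*}
 L_j(C;x^n,y^n)&\eqtri\frac1n\sum_{i=1}^n\rho_j\bigl(x_i,y_{j,i},\psi^{(j)}(\phi(x^n),y_j^n)_i\bigr),\\
 L_j^\lambda(C;x^n,y^n)&\eqtri\max_{v^n\in\cY^n}\bigl\{L_j(C;x^n,v^n)-\lambda h(v^n,y^n)\bigr\},\\
 \bar L_j^\lambda(C;\bx,W)&\eqtri\sum_{y^n}W_n(y^n|\bx)L_j^\lambda(C;x^n,y^n).
\end{align*}
Then $D_j=\Exp[L_j]$ and $0\le L_j\le L_j^\lambda\le1$. The envelope $L_j^\lambda$ is $\lambda$-Lipschitz in $y^n$ with respect to $h$, so
\begin{equation}
 \bar L_j^\lambda(C;\bx,W)\le\bar L_j^\lambda(C;\bx,W')+\lambda\bd(W,W').\label{eq:lip}
\end{equation}

Let
\[
 c\eqtri2+\log\abs{\cX},\qquad
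 \lambda(\epsilon)\eqtri1+\frac1{2\epsilon^2}\ln\frac{\abs{\cY}}{\epsilon^3}.
\]
In case (A), set $\kappa=5$ and $\epsilon_m=\min\{\delta,1\}/(c+7)$ for all $m\in\Int$. In case (B), set $\kappa=5+c/R$ and $\epsilon_m=2^{-m}$. Write $\lambda_m=\lambda(\epsilon_m)$. In both cases $\epsilon_m$ is nonincreasing and
\begin{equation}
 \lim_{m\to\infty}(\kappa+2)\epsilon_m\le\delta.\label{eq:eps}
\end{equation}

We choose finite sets $\cF_m\subseteq\cW$ such that, for each $W\in\cW$ and all $m$ at least some $m_0(W)$, there is $W'\in\cF_m$ with
\begin{equation}
 \lambda_m\bd(W,W')\le\epsilon_m,\qquad\Delta_j(W')\le\Delta_j(W)+\epsilon_m\quad(j\in\cJ).\label{eq:net}
\end{equation}
To do so, split $\cW$ into finitely many cells according to the value of $(\lfloor\Delta_j(W)/\epsilon_m\rfloor)_{j\in\cJ}$. In case (A) the cells do not depend on $m$; take the first $m$ terms of a dense sequence in each. In case (B), write $\cW$ as an increasing union of nonempty totally bounded sets $\cK_m$, and take a finite $(\epsilon_m/\lambda_m)$-net inside the intersection of $\cK_m$ with each cell. If $\cW$ is totally bounded, use the second rule with $\cK_m=\cW$ in both cases. Then $m_0(W)=1$, and in case (A) one set $\cF_m=\cF$ serves for all $m$.

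An $l$-length code $C$ is extended to an $n$-length code $C^{[n]}$ as follows. Put $q=\max\{0,\lfloor(n-l)/l^2\rfloor\}$ and
\[
 \cT_n\eqtri\{r+il:0\le r<l,\ rq\le i<(r+1)q\}.
\]
Apply $C$ to each of the disjoint blocks $\{t+1,\dots,t+l\}$, $t\in\cT_n$. Output a fixed letter at the other positions, of which there are fewer than $l^2+l$. Every offset modulo $l$ is thus used equally often.\footnote{In \cite{KKU} one offset is selected by applying Markov's inequality to a function that may be negative. Using all offsets avoids that step.}

List all codes of rate strictly below $R+\delta$, of all lengths, as $C_1,C_2,\dots$. Call $k$ \emph{admissible} at length $n$ if $k\le n$ and $C_k^{[n]}$ has at most $2^{n(R+\delta)}/n$ codewords. Each $k$ is admissible for all large $n$. Let $\cG_{n,m}$ consist of those $x^n$ for which some admissible $k$ satisfies
\begin{equation}
 \bar L_j^{\lambda_m}(C_k^{[n]};\bx,W)\le\Delta_j(W)+\kappa\epsilon_m\label{eq:test}
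\end{equation}
for all $j\in\cJ$, all $W\in\cF_m$, and all $\bx\in\cX^{\mathbb Z}$ extending $x^n$.

The code $\bar C_n$ operates as follows. (If no index is admissible, let it be any code with one codeword.)
\begin{itemize}
\item \emph{Encoder:}
\begin{enumerate}
\item Find the largest $m\le n$ with $\lambda_m\le n^{1/4}$ and $x^n\in\cG_{n,m}$, and call it $m_n(x^n)$. If there is none, put $m_n(x^n)=0$ and send any codeword.
\item Otherwise, choose an admissible $k$ satisfying \eqref{eq:test} for this $m$.
\item Send $k$ and the codeword that $C_k^{[n]}$ assigns to $x^n$.
\end{enumerate}
\item \emph{Decoder $j$:} Read $k$ and apply the $j$-th decoder of $C_k^{[n]}$.
\end{itemize}

\subsection{Optimality of the Code}
At most $n$ indices are admissible, so the rate of $\bar C_n$ is at most $R+\delta$.

Fix $W\in\cW$. Suppose that $m=m_n(x^n)\ge m_0(W)$, and let $k$ be the chosen index. Then $L_j(\bar C_n;x^n,y^n)\le L_j^{\lambda_m}(C_k^{[n]};x^n,y^n)$ for all $y^n$. Applying \eqref{eq:test} to the channel $W'$ of \eqref{eq:net}, and then \eqref{eq:lip}, gives
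\begin{equation}
 \bar L_j^{\lambda_m}(C_k^{[n]};\bx,W)\le\Delta_j(W)+(\kappa+2)\epsilon_m\label{eq:cond}
\end{equation}
for every extension $\bx$ of $x^n$. Averaging over $\bX$, we obtain for every $m\ge m_0(W)$
\begin{equation}
 D_j(\bar C_n;\bX,W)\le\Delta_j(W)+(\kappa+2)\epsilon_m+\Pr\{m_n(X^n)<m\}.\label{eq:avg}
\end{equation}
If $(R,\Delta)$ is achievable for $\bX$ over every $\cF_m$, then Lemma \ref{lem:key} in the appendix shows that $m_n(X^n)\to\infty$ almost surely. Letting $n\to\infty$ and then $m\to\infty$ in \eqref{eq:avg} proves \eqref{eq:main}, by \eqref{eq:eps}.

Now let $W$ be memoryless, and condition on $\bX=\bx$ with $m_n(x^n)\ge1$. One output symbol changes $L_j^{\lambda_m}$ by at most $\lambda_m/n\le n^{-3/4}$. By \eqref{eq:mcd}, $L_j^{\lambda_m}$ exceeds its mean by $t$ with probability at most $\exp(-2t^2\sqrt n)$. Conditioning instead on $(\bX,\bY_j)$ gives, for every $n$-length code $C$,
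\begin{equation}
 \Pr\{\abs{d_j(C)-L_j(C;X^n,Y^n)}\ge t\}\le2\exp(-2t^2n).\label{eq:target}
\end{equation}
Both bounds are summable in $n$. Assertion 1) follows from \eqref{eq:cond} and the Borel-Cantelli lemma.

If $\cW$ is totally bounded, then $m_0(W)=1$, and the last two terms of \eqref{eq:avg} do not depend on $W$. This proves 2). If also $\delta>0$, only achievability over $\cF$ was used. For memoryless families, put $\epsilon=\epsilon_1$ and partition the transition matrices into cubes of side $\epsilon/(\abs{\cY}\lambda(\epsilon))$. By Lemma \ref{lem:fsc}, one channel from each nonempty intersection of a cube and a cell suffices for \eqref{eq:net}. Hence
\[
 \abs{\cF}\le(1+1/\epsilon)^J\bigl(1+\abs{\cY}\lambda(\epsilon)/\epsilon\bigr)^{\abs{\cX}\abs{\cY}}.
\]
Since $\lambda(\epsilon)=O(\epsilon^{-3})$, assertion 3) follows, and Theorem \ref{thm:main} is proved.

\section{Proof of Theorem \ref{thm:strong}}
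We assume that the conclusion fails for every $\epsilon$ and prove achievability. We first boost a code on a set of source words, by blowing up \cite{AGK} and sampling as in \cite{Zhou}. We then cover the source sequence with such words, by the packing argument of Ornstein and Weiss \cite{OW}.

Write $\Delta_j=\Delta_j(W)$ and fix $\epsilon\in(0,1/2)$. By the assumption and \eqref{eq:target}, there are $\beta>0$ and, for infinitely many $l$, $l$-length codes $C_l$ of rate at most $R+\epsilon$ with $\Pr\{Y^l\in\cU(X^l)\}\ge3\beta$, where
\[
 \cU(x^l)\eqtri\{y^l:L_j(C_l;x^l,y^l)\le\Delta_j+2\epsilon\text{ for all }j\}.
\]
Apply Lemma \ref{lem:sample} to the single code $C_l$ and the law of $(X^l,Y^l)$. This gives a code $C'_l$ and a set $\cB_l$. Let $\cA_l$ be the set of $x^l$ with
\[
 \Pr\{Y^l\in\cU(x^l)|x^l\}\ge\beta,\qquad\Pr\{(x^l,Y^l)\in\cB_l|x^l\}\le\epsilon.
\]
The first condition has probability at least $2\beta$. The probability of the second tends to one, by Markov's inequality. So $\Pr\{X^l\in\cA_l\}\ge\beta$ for large $l$.

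For $x^l\in\cA_l$, let $g$ be the $h$-distance from $Y^l$ to $\cU(x^l)$. Since $\Pr\{g=0|x^l\}\ge\beta$, applying \eqref{eq:mcd} to $-g$ gives $\Exp[g|x^l]\le\sqrt{\ln(1/\beta)/(2l)}$. This is at most $\epsilon/\lambda(\epsilon)$ for large $l$. In \eqref{eq:sample}, take $u$ to be a point of $\cU(x^l)$ nearest to $Y^l$. We find
\begin{equation}
 \Exp[L_j(C'_l;x^l,Y^l)|x^l]\le\Delta_j+6\epsilon,\qquad x^l\in\cA_l,\ j\in\cJ.\label{eq:boost}
\end{equation}
From now on $l$ ranges over an infinite set of lengths, all at least $1/\epsilon$, for which these estimates hold and $C'_l$ has rate at most $R+c\epsilon$.

With probability at least $\beta$, $X^l\in\cA_l$ for infinitely many $l$. By ergodicity, almost every $\bx$ has a shift $T^t\bx$, $t\ge0$, with this property. So almost surely there is a pair $(t,l)$ with $0\le t\le\epsilon l$ and $X_{t+1}^{t+l}\in\cA_l$. Choose $N$ such that, with probability at least $1-\epsilon$, there is such a pair with $t+l\le N$.

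Parse $x^n$ from the left while at least $N$ symbols remain. If the next $N$ symbols admit such a pair, skip $t$ symbols and encode the following $l$ symbols by $C'_l$. Otherwise skip one symbol. By stationarity, the expected number of symbols left unencoded is at most $2\epsilon n+N$.

At most $\epsilon n$ blocks are encoded, so their first and last positions can be chosen in at most $2^{2nH_b(\epsilon)}$ ways. The resulting code therefore has rate at most $R+c\epsilon+2H_b(\epsilon)$. The parsing depends only on $x^n$, and $W$ is memoryless. Thus \eqref{eq:boost} bounds the $j$-th expected distortion by $\Delta_j+8\epsilon+N/n$. As $\epsilon$ is arbitrary, $(R,\Delta)$ is achievable, which proves Theorem \ref{thm:strong}.

\section{Proof of Theorem \ref{thm:sharp}}
\subsection{Two Z-Channels}
Here $Y_1$ and $Y_2$ denote the outputs of $W_1$ and $W_2$ for the same input. By the Wyner-Ziv theorem \cite{WZ}, the least rate achievable over $\{W_1\}$ is the minimum of $I(X;U|Y_1)$ over Markov chains $U-X-Y_1$ and estimators $g(U,Y_1)$ with error probability at most $D$. Since $Y_1=0$ forces $X=0$, we may replace $U$ by the bit $g(U,1)$. The constraint becomes $\Pr\{Y_1=1,U\ne X\}\le D$.

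Put $\theta=\Pr\{Y_1=1\}=(1+p)/2$, $\pi=\Pr\{X=0|Y_1=1\}=p/(1+p)$, and $D'=D/\theta$. Then $0<D'<\pi<1/2$, and
\begin{equation}
 I(X;U|Y_1)=\theta\bigl[H_b(\pi)-H(X\oplus U|U,Y_1=1)\bigr]\ge\theta[H_b(\pi)-H_b(D')].\label{eq:z1}
\end{equation}
Equality holds exactly when, given $Y_1=1$, the bit $X\oplus U$ is independent of $U$ and has mean $D'$. This is possible because $D'<\pi<1/2$. So the right-hand side equals $R_{\rm WZ}(D)$. The channel $W_2$ is symmetric.

For the pair we use the usual enhancement of side information; cf.\ \cite{HB,UW}. Consider two $n$-length codes with a common message $M$. Let $U_{1,i}$ be the $i$-th output of the decoder for $W_1$ when $Y_{1,i}$ is reset to 1. Let $U_{2,i}$ be that of the decoder for $W_2$ when $Y_{2,i}$ is reset to 0. With $E=(Y_1,Y_2)$, we have the Markov chain $(U_{1,i},U_{2,i})-X_i-E_i$. Since the pairs $(X_i,E_i)$ are i.i.d.,
\begin{align*}
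 H(M)&\ge I(M;E^n|Y_1^n)+I(M;X^n|E^n)\\
 &\ge\sum_{i=1}^n\bigl[I(E_i;U_{1,i}|Y_{1,i})+I(X_i;U_{1,i},U_{2,i}|E_i)\bigr].
\end{align*}

Evaluate all variables at a uniformly random time. That time is independent of $(X,E)$, so removing it from the conditioning does not increase either term. The event $E=(1,0)$ has probability $p$ and is independent of $(X,U_1,U_2)$, and otherwise $E$ determines $X$. Hence
\begin{align*}
 \frac1nH(M)&\ge I(E;U_1|Y_1)+I(X;U_1,U_2|E)\\
 &=I(X;U_1|Y_1)+pI(X;U_2|U_1).
\end{align*}
The same bound holds with the indices exchanged. The two distortions are at least $\Pr\{Y_1=1,U_1\ne X\}$ and $\Pr\{Y_2=0,U_2\ne X\}$.

Suppose that $(R_{\rm WZ}(D),D)$ is achievable over $\{W_1,W_2\}$. By compactness there are bits $U_1,U_2$ that attain equality in \eqref{eq:z1} and its mirror image, and satisfy $I(X;U_2|U_1)=I(X;U_1|U_2)=0$. The posterior odds of $X=0$ against $X=1$ given $U_1$ then agree almost surely with those given $U_2$.

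Put $\gamma=(1-D')/D'>1$. Observing $Y_1=1$ multiplies the odds by $p$. By the equality condition, the odds given $U_1=0$ are therefore $\gamma/p$, and this event has positive probability because $\pi\ne D'$. By symmetry, the odds given $U_2$ are $p\gamma$ or $p/\gamma$. Both are smaller than $\gamma/p$, a contradiction. This proves (a).

\subsection{A Family without a Universal Code}
Let $\bS$ be a stationary process on $\{-1,0,1\}$, independent of $\bX$. The channel $W_{\bS}$ outputs $X_i$ if $S_i=1$, the symbol $*$ if $S_i=0$, and the symbol $?$ if $S_i=-1$. The target is $Z_i=X_i$ if $Y_i={?}$, and $Z_i=*$ otherwise. The decoder outputs a bit, which has distortion 1 if it differs from a target other than $*$, and distortion 0 otherwise.

Partition $\Int$ into infinite sets $N_1,N_2,\dots$. Call $A\subseteq\Int$ \emph{large} if $N_m\setminus A$ is finite for all but finitely many $m$. Large sets are infinite, and finite intersections of large sets are large. Put $q_k=2^{k(k-1)/2}$. Let $\cW$ consist of all $W_{\bS}$ with $\bS$ ergodic and
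\[
 \Pr\{S_{q_k}\ne-S_0\}\to0\quad\text{as $k\to\infty$ along some large set.}
\]
Since $\bX$ is mixing, $(\bX,\bS)$ and hence $(\bX,\bY)$ are ergodic.

Given finitely many members of $\cW$ and $\epsilon>0$, there is one $q=q_k$ with $\Pr\{S_q\ne-S_0\}\le\epsilon$ for all of them. In each block of length $2q$, send the $q$ bits $X_i\oplus X_{i+q}$. When $S_{i+q}=-S_i$, the partner of a requested bit is visible. The distortion is thus at most $\epsilon+2q/n$, and $(1/2,0)$ is finitely achievable.

Fix $\delta\in(0,1/128)$ with $\delta+H_b(64\delta)<1/8$. Suppose that codes $C_n$ of rate at most $1/2+\delta$ satisfy \eqref{eq:main}. We test them on a process $\bS^A$ defined for each $A\subseteq\Int$.

Let $\omega$ be uniform on the odometer $\prod_{k\ge1}\{0,\dots,2^k-1\}$, in which addition carries toward higher digits. The $k$-th digit has weight $q_k$. Let $u_k(i)$ be the $k$-th digit of $\omega+i$. Almost surely, any two of the points $\omega+i$ differ in finitely many digits. Put $i$ and $i'$ in the same \emph{$A$-class} if $u_k(i)=u_k(i')$ for all $k\notin A$. Give each class an independent label, equal to $1$ or $-1$ with probability $1/16$ each, and to 0 otherwise. With $\xi(i)$ the label of the class of $i$, define
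\[
 \sigma_A(i)\eqtri(-1)^{\sum_{k\in A}(u_k(i)-u_k(0))},\qquad S_i^A\eqtri\sigma_A(i)\xi(i).
\]
A shift replaces $\omega$ by $\omega+1$ and multiplies all labels by one sign, so $\bS^A$ is stationary. Let $D_n(A)$ be the expected distortion of $C_n$ on $W_{\bS^A}$. We need three facts.

\emph{(i) $D_n$ is continuous on $\{0,1\}^{\Int}$.} Outside an event of probability at most $n/q_{K+1}$, the digits beyond the $K$-th are constant for $0\le i\le n$. The classes and signs on these positions then depend only on $A\cap\{1,\dots,K\}$.

\emph{(ii) If $A$ is large, then $\limsup_nD_n(A)\le\delta$.} For $k\in A$ we have $S^A_{q_k}=-S^A_0$ unless $u_k(0)=2^k-1$. So $\sum_{k\in A}\Pr\{S^A_{q_k}\ne-S^A_0\}\le1$. This sum is then finite for almost every ergodic component of $\bS^A$, and each such component defines a member of $\cW$. The claim follows from \eqref{eq:main} and the reverse Fatou lemma.

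\emph{(iii) $D_n(A)+D_n(A^c)>4\delta$ for all $n$ and $A$.} Otherwise, fix $\omega$ for which the two conditional expected distortions sum to at most $4\delta$. Let $\xi,\xi'$ be independent labelings for $A$ and $A^c$, and let $Y^n,Y'^n$ be the two outputs. Put $G=(M,\xi,\xi',Y^n,Y'^n)$, where $M$ is the message. Each output reveals $n/16$ source bits on average, so
\begin{equation}
 H(X^n|G)\ge n-n(1/2+\delta)-n/8.\label{eq:lower}
\end{equation}

For $1\le i\le n$, let $B_i$ be the set of positions in $\{1,\dots,n\}$ that lie in the $A$-class of $i$ and have the opposite value of $\sigma_A$. Run the decoder with the label of this class reset to $-\sigma_A(i)$. Position $i$ is then requested, and the visible positions of the class are those in $B_i$. The $i$-th output is thus an estimate of $X_i$ from $(G,X_{B_i})$. Since labels are independent, its error probability is 16 times the expected distortion at position $i$. Define $B'_i$ and a second estimate in the same way from $A^c$. The error probabilities of all $2n$ estimates sum to at most $64\delta n$.

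Choose signs $(a,b)$ such that at most $n/4$ positions have $(\sigma_A,\sigma_{A^c})=(a,b)$. Order the positions with these first, those with signs $(-a,b)$ second, and those with $\sigma_{A^c}=-b$ last. Because $\sigma_{A^c}$ is constant on $A$-classes, $B_i$ lies in the first group when $i$ is in the second. When $i$ is in the last group, $B'_i$ lies in the first two. The chain rule, Fano's inequality, and concavity of $H_b$ give
\[
 H(X^n|G)\le n/4+nH_b(64\delta).
\]
This contradicts \eqref{eq:lower} and proves (iii).

By (i), the sets $\cE_m\eqtri\{A:D_n(A)\le2\delta\text{ for all }n\ge m\}$ are closed. By (ii), every large set lies in some $\cE_m$. By (iii), the complement of a large set then lies in none. Such a separation is known to be impossible (cf.\ \cite{LR}); we include the diagonal argument.

We build a set $A$ in stages. Before stage $m$, membership has been decided on $N_1\cup\dots\cup N_{m-1}$ and at finitely many other points. The set $A_m$ of points included so far has a large complement, so $A_m\notin\cE_m$. Since $\cE_m$ is closed, there is $K$ such that no set agreeing with $A_m$ on $\{1,\dots,K\}$ lies in $\cE_m$. Exclude the undecided points of $\{1,\dots,K\}$, and then include all undecided points of $N_m$. The final set $A$ omits only finitely many points of each $N_m$. It is therefore large, yet it lies in no $\cE_m$. This contradiction proves (b).

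\appendix
In the first lemma, $x$, $y$, $u$, and $v$ denote words of length $l$.

\begin{lemma}\label{lem:sample}
Let $0<\epsilon<1$ and $\lambda=\lambda(\epsilon)$. Let $C_1,\dots,C_K$ be any $l$-length codes with a common encoder $\phi$, and let $Q$ be a distribution on $\cX^l\times\cY^l$. There are an $l$-length code $C$ with $\funcabs{\phi}\abs{\cX}^{\lceil\epsilon l\rceil}$ codewords and a set $\cB$ with $Q(\cB)\le2JK\exp(-\epsilon^3l)$ such that
\begin{equation}
 L_j^\lambda(C;x,y)\le L_j(C_k;x,u)+\lambda h(u,y)+2\epsilon\label{eq:sample}
\end{equation}
for all $(x,y)\notin\cB$, $j\in\cJ$, $k\le K$, and $u\in\cY^l$.
\end{lemma}

\begin{IEEEproof}
Put $s=\lceil\epsilon l\rceil$ and $\mu=(\lambda-1)/2$, so that $\abs{\cY}\exp(-4\epsilon^2\mu)=\epsilon^3$. The loss $L_j$ depends only on the $j$-th component of the side information, and passing to that component does not increase $h$. When treating decoder $j$, we may therefore take $y,u,v\in\cY_j^l$.

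Draw $i_1,\dots,i_s$ independently and uniformly from $\{1,\dots,l\}$. Write $L(k,u)=L_j(C_k;x,u)$ and
\[
 \hat L(k,u)\eqtri\frac1s\sum_{t=1}^s\rho_j\bigl(x_{i_t},u_{i_t},\psi_k^{(j)}(\phi(x),u)_{i_t}\bigr),
\]
where $\psi_k^{(j)}$ is the $j$-th decoder of $C_k$. Let $\cB$ be the set of $(x,y)$ for which
\begin{equation}
 \abs{\hat L(k,u)-L(k,u)}\le\epsilon+\mu h(u,y)\label{eq:dev}
\end{equation}
fails for some $(j,k,u)$. For fixed $(x,y,j,k,u)$, inequality \eqref{eq:mcd} bounds the probability of failure by $2\exp(-2\epsilon^3l-4\epsilon^2\mu lh(u,y))$. Moreover,
\[
 \sum_u\exp(-4\epsilon^2\mu lh(u,y))\le(1+\epsilon^3)^l\le\exp(\epsilon^3l).
\]
Hence $\Exp[Q(\cB)]\le2JK\exp(-\epsilon^3l)$. Fix $i_1,\dots,i_s$ for which $Q(\cB)$ obeys this bound.

The encoder of $C$ sends $\phi(x)$ and $x_{i_1},\dots,x_{i_s}$, from which every $\hat L(k,u)$ can be computed. On side information $v$, decoder $j$ finds $(\hat k,\hat u)$ minimizing $\hat L(k,u)+(\mu+1)h(u,v)$, and outputs $\psi_{\hat k}^{(j)}(\phi(x),\hat u)$. For $(x,y)\notin\cB$ and arbitrary $v,k,u$,
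\begin{align*}
 L_j(C;x,v)&\le L(\hat k,\hat u)+h(\hat u,v)\\
 &\le\hat L(\hat k,\hat u)+(\mu+1)h(\hat u,v)+\mu h(v,y)+\epsilon\\
 &\le\hat L(k,u)+(\mu+1)h(u,v)+\mu h(v,y)+\epsilon\\
 &\le L(k,u)+\lambda h(u,y)+\lambda h(v,y)+2\epsilon.
\end{align*}
The first line uses $0\le\rho_j\le1$, and the third uses minimality. The second and fourth use \eqref{eq:dev} and the triangle inequality. Subtracting $\lambda h(v,y)$ and maximizing over $v$ gives \eqref{eq:sample}.
\end{IEEEproof}

\begin{lemma}\label{lem:key}
In the setting of Section \ref{sec:proof}, suppose that $(R,\Delta)$ is achievable for the source $\bX$ over $\cF_m$. Then, almost surely, $X^n\in\cG_{n,m}$ for all large $n$.
\end{lemma}

\begin{IEEEproof}
Write $\epsilon=\epsilon_m$, $\lambda=\lambda_m$, and $K=\abs{\cF_m}$. For a large $l$, take the $l$-length codes $C_W$ given by achievability with tolerance $\epsilon$. Apply Lemma \ref{lem:sample}, with $Q$ the average over $W\in\cF_m$ of the laws of $(X^l,Y^l)$. If $l$ is large enough, the resulting code $C$ has rate $R_C<R+c\epsilon$, and $\cB$ has probability at most $2JK^2\exp(-\epsilon^3l)\le\epsilon$ under each $W\in\cF_m$. Taking $u=y$ in \eqref{eq:sample} gives
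\[
 \Exp[\bar L_j^\lambda(C;\bX,W)]\le\Delta_j(W)+4\epsilon,\qquad j\in\cJ,\ W\in\cF_m.
\]

When codes act on disjoint blocks, the maximum defining $L_j^\lambda$ splits over the blocks. The envelope of the combined code is thus the length-weighted average of their envelopes.

In case (A) we already have $R_C<R+\delta$. In case (B), choose a rational $\tau\in[R/(R+c\epsilon),1]$ with $\tau R_C<R$. Replace $C$ by a longer code that uses $C$ on a fraction $\tau$ of its sub-blocks and outputs a fixed letter elsewhere. By stationarity, the expected envelope grows by at most $1-\tau\le c\epsilon/R$. In both cases we obtain a code $C_k$ in the list of Section \ref{sec:proof}, whose length we again call $l$, such that
\begin{equation}
 \Exp[\bar L_j^\lambda(C_k;\bX,W)]\le\Delta_j(W)+(\kappa-1)\epsilon,\qquad j\in\cJ,\ W\in\cF_m.\label{eq:mean}
\end{equation}

Fix $j$ and $W\in\cF_m$, and let $f(\bx)=\bar L_j^\lambda(C_k;\bx,W)$. By shift invariance of $W$,
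\begin{equation}
 \bar L_j^\lambda(C_k^{[n]};\bx,W)\le\frac ln\sum_{t\in\cT_n}f(T^t\bx)+\frac{l^2+l}n.\label{eq:sum}
\end{equation}
The function $f$ is continuous on a compact space, hence uniformly continuous. So replacing $\bx$ by another extension of $x^n$ changes the right-hand side by $o(1)$, uniformly in both sequences.

By the ergodic theorem for $T^l$, the limit $g=\lim_q(1/q)\sum_{i=0}^{q-1}f\circ T^{il}$ exists almost surely, is $T^l$-invariant, and has the same mean as $f$. Subtracting two partial sums shows that, for each $r$,
\[
 \frac1q\sum_{i=rq}^{(r+1)q-1}f(T^{r+il}\bX)\to g(T^r\bX)\quad\text{almost surely.}
\]
The right-hand side of \eqref{eq:sum} therefore tends almost surely to $(1/l)\sum_{r=0}^{l-1}g(T^r\bX)$. This limit is $T$-invariant, so it equals $\Exp[f(\bX)]$ by ergodicity.

There are finitely many pairs $(j,W)$, and \eqref{eq:mean} leaves a margin $\epsilon$. Hence, almost surely, \eqref{eq:test} holds for all large $n$, for all these pairs and all extensions of $X^n$. Since $k$ is eventually admissible, the lemma follows.
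\end{IEEEproof}

A finite-state channel has a kernel $P(y,s'|x,s)$. It is \emph{indecomposable} if, for some $N$, every input word of length $N$ has a final state that is reached with positive probability from all initial states \cite[Sec.~4.6]{Gallager}. We consider it in steady state, that is, started in the infinite past.

\begin{lemma}\label{lem:fsc}
For memoryless channels, $\bd(W,W')\le\max_x\frac12\sum_y\abs{W(y|x)-W'(y|x)}$, so they form a totally bounded family. Indecomposable finite-state channels are continuous and form a $\sigma$-totally bounded family.
\end{lemma}

\begin{IEEEproof}
For the first claim, couple the outputs letter by letter.

For the second, let $\cK_b$ consist of the indecomposable channels with at most $b$ states, with $N\le b$, and with all positive kernel entries at least $1/b$. These sets exhaust the family. We use coupling from the past \cite{PW}. Drive a channel in $\cK_b$ by i.i.d.\ random maps $G_i$ whose values $G_i(x,s)\sim P(\cdot,\cdot|x,s)$ are independent.

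Fix the inputs in a window of length $N$, and a final state reachable from all initial states. For each time in the window and each state from which the final state is still reachable, prescribe one transition of positive probability that keeps it reachable. There are at most $b^2$ prescriptions. With probability at least $\alpha=b^{-b^2}$ they are all followed, and then all state trajectories merge.

Consequently, for every input sequence, $Y_i$ is determined by the inputs and maps at times $i-tb,\dots,i$, except with probability at most $(1-\alpha)^t$. This defines the steady-state channel and proves its continuity.

Now take two kernels in $\cK_b$ with the same state set, whose rows are within total variation distance $\eta$. Their maps can be coupled so that $\Pr\{G_i\ne G'_i\}\le b\abs{\cX}\eta$. Thus, for every $t$,
\[
 \bd(W,W')\le(1-\alpha)^t+(tb+1)b\abs{\cX}\eta.
\]
The kernels range over finitely many bounded sets of finite dimension. Choosing $t$ large and then $\eta$ small shows that $\cK_b$ is totally bounded.
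\end{IEEEproof}

\end{document}
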